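# Exactly Optimal Time-Dependent Pricing of Fresh Data Is Undecidable in Slotted Multi-Destination Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source of fresh data posts a price for each time slot, and each destination buys updates to balance its payments against an age-of-information (AoI) cost. We study the source's optimal prices in a slotted, discounted, infinite-horizon market. There are finitely many classes of destinations, whose AoI costs are known, nondecreasing, and eventually constant. Nothing in the market is random or changes over time. With one class, some optimal price sequence is eventually periodic and can be found in polynomial time. With enough classes, we prove the following for every rational discount coefficient: (1) it is undecidable whether the source can earn a given profit; (2) there is a market in which optimal price sequences exist but none is computable; and (3) the optimal price sequences, read at equally spaced slots, can form any nonempty effectively closed set of binary sequences. These results concern exact optimality. Near-optimal prices are computable, and the optimal menu of subscriptions solves a linear program of polynomial size.

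## I. Introduction

### A. Motivations

Zhang, Arafa, Huang, and Poor [1] introduced fresh data trading and compared pricing by time, by quantity, and by subscription. Time is the dimension peculiar to fresh data, because the value of an update depends on when the neighboring updates are bought. It is also the one that their analysis left unsolved. For one destination and a discounted infinite horizon, they reduced time-dependent pricing to a dynamic program and then optimized over equally spaced updates only. They named multiple destinations and incomplete information as the next problems.

Time-dependent pricing matters most in these two settings. With one known destination, a subscription already extracts the entire surplus [1]. With many, a posted price sequence lets the source separate them without contracts or purchase records. The literature on intertemporal price discrimination suggests what to expect, since optimal prices in its stationary models are cyclic and can be computed [5], [6].

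**Question 1.** *In a stationary market with finitely many destinations, what do optimal time-dependent prices look like, and can the source compute them?*

### B. Approaches and Challenges

We answer this question for a slotted version of the infinite-horizon model of [1], with nondecreasing AoI costs that are eventually constant. We build a market in which the source attains its profit bound only if its prices record an infinite computation.

There are three challenges. First, we can choose only the destinations' AoI costs and their numbers. An AoI cost does not refer to the calendar, and the source may post any real prices, so even the division of time into computation steps must arise from incentives. Second, a destination reacts only to the gaps between its own updates, yet it must check a relation among four specified prices. Third, the source benefits from higher prices, so it must be made exactly indifferent among the real numbers that its prices store.

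Our key results for this model are as follows.

- *Universality.* For every rational discount coefficient, optimal prices can display any nonempty effectively closed set of binary sequences (Theorem 1). No other set can be displayed.
- *Undecidability.* Whether a target profit is attainable is undecidable, even with a fixed, sufficiently large number of classes. Some markets have no computable optimal prices (Corollary 1).
- *Tractable benchmarks.* The difficulty disappears with one class, with subscription menus, or with a positive tolerance on profit (Proposition 1).

**Table I: Summary of key results (slotted time, eventually constant AoI costs).**

| Problem | One class | Finitely many classes |
|---|---|---|
| Optimal subscription menu | Polynomial time | Polynomial time |
| Near-optimal time-dependent pricing | Polynomial time | Computable |
| Optimal time-dependent pricing | Polynomial time | **Undecidable** |

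Section II reviews related work, and Section III gives the model. Section IV states the results, and Section V constructs the market. Section VI concludes. The remaining proofs are in the Appendix.

## II. Related Work

Besides [1], economic studies of AoI consider the procurement of updates [2], rewards for sampling [3], and subscriptions in gossip networks [4]. They do not treat a price sequence posted to heterogeneous repeat buyers.

The closest structural results concern customers who wait for a sale. Besbes and Lobel [5] proved that cyclic prices maximize long-run average revenue, with a cycle of at most twice the longest willingness to wait. Araman and Fayad [6] obtained cyclic optima for changing valuations, also under discounting. Berbeglia *et al.* [7] computed optimal preannounced prices for a storable good with linear storage costs in polynomial time. Our results exclude a general theorem of this kind for fresh data.

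Static multi-item pricing is computationally hard [8], [9], but its finite instances are decidable. Undecidability is known for planning under partial observation [10], whereas our market is deterministic and fully known. In spirit, Theorem 1 resembles the result of Boldrin and Montrucchio [11] that any smooth dynamics can be optimal in a growth model. There the planner's objective can be designed directly. Here it must be the revenue from AoI-sensitive buyers.

We borrow several ideas: storing symbols in the digits of a real number [12], reading one infinite word at two speeds as in the infinite Post correspondence problem [13], counter machines [14], and equal-revenue demand curves [15]. The new step is to enforce a computation through the incentives of a fresh data market (Theorem 2).

## III. System Model

### A. System Overview

*1) Data updates and AoI.* Time consists of slots $t=1,2,\dots$. A destination's update policy is a finite or infinite set of slots $S=\{S_1<S_2<\cdots\}$. Its data is fresh at time $S_0=0$. The interarrival times are $x_k=S_k-S_{k-1}$, and the AoI is $\Delta_t(S)=t-\max\{S_k:S_k\le t\}$.

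*2) Destinations.* There are $I$ classes. Class $i$ has weight $m_i>0$ and AoI cost $f_i$. After scaling, the weights are either numbers of destinations or the type probabilities of one privately informed destination. Everyone discounts by $\delta\in(0,1)$ per slot, and each delivered update costs the source $c\ge0$.

**Assumption 1.** *Each $f_i$ is nondecreasing, has $f_i(0)=0$, and is constant from some age $D$ on. All data are rational.*

For a class with cost $f$, let $\Gamma(S)=\sum_{t\ge1}\delta^tf(\Delta_t(S))$. Define its *update value*
$$W(x)=\sum_{u\ge0}\delta^u[f(x+u)-f(u)].$$
Adding the updates in chronological order gives
$$V(S)\triangleq\Gamma(\emptyset)-\Gamma(S)=\sum_{k\ge1}\delta^{S_k}W(x_k).\tag{1}$$

### B. Stackelberg Game

**Game 1.**

- In Stage I, the source commits to a pricing scheme $p=(p_t)_{t\ge1}$ with $p_t\ge0$.
- In Stage II, each class $i$ chooses a *best response* $S^i$, which maximizes $V_i(S)-\sum_{t\in S}\delta^tp_t$. Ties are broken in the source's favor.

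The source's profit is $\sum_im_i\sum_{t\in S^i}\delta^t(p_t-c)$. We denote its supremum by OPT, and write $X(x)=\delta^{-x}-1$.

**Lemma 1.**

1. *$V$ is submodular, and no update priced above $W(D)$ is bought.*
2. *Let $\psi$ be concave and nondecreasing on $[0,\infty)$, constant from $X(D)$ on, with $\psi(0)\ge0$. Then $W(x)=\psi(X(x))$, $x\ge1$, is the update value of a nondecreasing AoI cost that is constant from $D$ on.*
3. *On uniformly bounded schemes, the profit from each class is upper semicontinuous in the product topology. Hence OPT is attained.*

We prove Lemma 1 in Appendix A.

## IV. Structure of Optimal Pricing

### A. Tractable Benchmarks

A *subscription menu* lists possibly randomized update policies, each with an upfront fee. A destination picks at most one.

**Proposition 1.** *Under Assumption 1:*

1. *If $I=1$, an eventually periodic optimal scheme can be computed in polynomial time.*
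2. *An optimal subscription menu can be computed in polynomial time.*
3. *For any $\varepsilon>0$, a scheme earning at least $\mathrm{OPT}-\varepsilon$ can be computed, together with its profit. Moreover, OPT does not depend on the tie-breaking rule.*

We prove Proposition 1 in Appendix B.

### B. Universality and Undecidability

**Definition 1 (Effectively Closed Set).** Let $\mathcal X_e$ be the set of binary sequences $\omega=(\omega_0,\omega_1,\dots)$ that have no prefix among the words listed by the $e$-th Turing machine. The sets $\mathcal X_e$ are called *effectively closed*.

**Theorem 1 (Universality).** *Fix rational $\delta\in(0,1)$ and $c\ge0$. There are positive integers $\tau_0,\tau$, rationals $R$ and $P_0<P_1$, and a computable sequence of markets $\mathcal M_e$ satisfying Assumption 1, all with the same $I$, $D$, and weights, such that the following holds in $\mathcal M_e$.*

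1. *No scheme earns more than $R$.*
2. *For each $\omega\in\mathcal X_e$, exactly one scheme earns $R$ and satisfies*
$$p_{\tau_0+r\tau}=P_{\omega_r}\quad\text{for all }r\ge0.\tag{2}$$
3. *No other scheme earns $R$.*

Conversely, in any market satisfying Assumption 1, the sequences that optimal schemes display through (2) form an effectively closed set (Appendix B). So Theorem 1 identifies exactly what optimal prices can display.

**Corollary 1.** *For every rational $\delta\in(0,1)$ and $c\ge0$, the following hold among markets satisfying Assumption 1.*

1. *It is undecidable whether $\mathrm{OPT}\ge R$, even for suitable fixed $I$, $D$, and $R$.*
2. *Some market has a unique optimal scheme, whose price in slot $\tau_0+r\tau$ is $P_1$ if $r$ is prime and $P_0$ otherwise. This scheme does not converge to any cycle.*
3. *In some market, no optimal scheme is computable.*

*Proof.* We have $\mathrm{OPT}\ge R$ in $\mathcal M_e$ exactly when $\mathcal X_e\ne\emptyset$. For a machine that lists the empty word if a given program halts, this is the non-halting problem. For the second claim, every computable sequence forms an effectively closed singleton. For the third, the sequences that separate two computably inseparable enumerable sets form a nonempty effectively closed set with no computable member [16]. ∎

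## V. Market Construction

Adding $c$ to every price and to every $f_i(a)$ with $a\ge1$ leaves the destinations' choices unchanged. We may therefore set the operational cost to zero, provided that we allow prices in $[-c,\infty)$. We do so throughout the construction.

### A. Linear Recurrences

We divide time into *frames* of $L$ slots. Frame $n\ge0$ consists of the slots $nL+t$ with *positions* $t=1,\dots,L$. Let $\beta=\delta^L$.

**Definition 2 (Recurrence).** A recurrence has finitely many variables $y$, each with *limits* $\underline y,\overline y$. A *solution* gives each variable a sequence $(y_n)_{n\ge0}$ in $[\underline y,\overline y]$, subject to finitely many constraints of the following kinds:

- *equations* $y''_n=y_n-y'_n$ for all $n$;
- *carries* $y''_n\le\beta y_{n+1}$ for all $n$;
- *binary* variables satisfy $y_n\in\{0,1\}$;
- one further variable, the *start* variable, equals $(1,0,0,\dots)$.

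**Theorem 2 (Embedding).** *Fix rational $\delta$ and $c$, the constraints of a recurrence, and a bound $Z\ge1$. For arbitrarily large $L$, there is a rational $R$ with the following property. From any rational limits in $[-Z,Z]$, one can compute a market in which no scheme earns more than $R$, and the schemes earning $R$ correspond one-to-one to the solutions.*

*In these schemes, the value of each binary variable in frame $n$ is shown by a low or a high price at a fixed position of that frame. These positions and prices, and the market's $I$, $D$, and weights, do not depend on the limits.*

Sections V-B to V-D prove Theorem 2. We may assume that the ordered pairs $(y,y'')$ of the equations and carries are distinct and have $y\ne y''$. To arrange this, create a zero variable by subtracting some variable from itself. Then replace $y$ in each original equation or carry by its own new copy $y-0$.

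### B. Slots and Tests

The *open* positions of a frame form two clusters, $A$ and $B$. All other positions are *closed*.

In time order, $A$ consists of a dummy $a_0$, a slot $a^-(y)$ for each variable, a *switch* $s(y)$ for each binary or start variable, a slot $a^+(y)$ for each variable, and a dummy $a_\infty$. Cluster $B$ consists of a slot $b(y)$ for each variable and some dummies, one of which is position $L$. The families $a^-$, $a^+$, and $b$ list the variables in the same order.

Given an $L$-periodic reference scheme $p^*$ and a scale $\epsilon>0$, both chosen later, we write any scheme as
$$p_{nL+t}=p^*_t+\epsilon\,\delta^{-t}z_{n,t}.\tag{3}$$
The *encoding* of a solution has $z_{n,t}=y_n$ at $a^\pm(y)$ and $s(y)$, $z_{n,t}=-y_n$ at $b(y)$, and $z_{n,t}=0$ at dummy and closed positions.

**Definition 3 (Test).** A test $(a,a';b,b')$ consists of $a<a'$ in $A$ and $b<b'$ in $B$ with $b-a=b'-a'$. It is either *short* or *long*, and it *passes in frame $n$* if
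$$
\begin{aligned}
z_{n,a}-z_{n,a'}+z_{n,b}-z_{n,b'}&\le0&&\text{(short)},\\
\beta(z_{n+1,a}-z_{n+1,a'})+z_{n,b}-z_{n,b'}&\le0&&\text{(long)}.
\end{aligned}\tag{4}
$$

We use the tests in Table II, where each $*$ is a new dummy of $B$. Substituting the encoding shows that each row expresses its constraint.

**Table II: The tests.**

| Constraint | Kind | Tests |
|---|---|---|
| Variable $y$ | short | $(a^-(y),a_\infty;b(y),*)$ and $(a^+(y),a_\infty;b(y),*)$ |
| $y''=y-y'$ | short | $(a^-(y),a^+(y');b(y''),*)$ and $(a^-(y'),a^+(y);*,b(y''))$ |
| $y''_n\le\beta y_{n+1}$ | long | $(a_0,a^+(y);*,b(y''))$ |
| Switch equals $y$ | short | $(a^-(y),s(y);*,*)$ and $(s(y),a^+(y);*,*)$ |
| Start variable has $y_{n+1}\le0$ | long | $(s(y),a_\infty;*,*)$ |

**Lemma 2.** *For arbitrarily large integers $\ell$, the open slots can be placed at distinct integer positions with*
$$L=24\ell,\qquad A\subset(15\ell,16\ell),\qquad B\setminus\{L\}\subset(22\ell,23\ell),$$
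*so that, for each test, $(a,b)$ and $(a',b')$ are the only pairs in $A\times B$ at distance $b-a$.*

We prove Lemma 2 in Appendix C. It allows a destination to recognize a test from an interarrival time alone.

### C. Destinations' Update Policies in Stage II

The first lemma says that small price changes and distant price changes only break ties.

**Lemma 3.** *Fix a class, a bound on absolute prices, and an $L$-periodic scheme $\bar p$ with some price below $W(D)$. There are $\rho>0$ and an integer $H$ such that the following holds for every $m$. If $p$ obeys the bound and is within $\rho$ of $\bar p$ on $[1,(m+H)L]$, then every best response to $p$ agrees on $[1,mL]$ with a best response to $\bar p$.*

We prove Lemma 3 in Appendix D. The market has three kinds of destinations.

*1) Testers.* Let $p^0$ be the $L$-periodic scheme with price $2$ on $A$, price $1$ on $B$, and a large price $M$ elsewhere. A short test has the *early pair* $nL+\{a,b\}$ and the *late pair* $nL+\{a',b'\}$ for frame $n$. For a long test, these pairs are $nL+\{b,L+a\}$ and $nL+\{b',L+a'\}$.

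**Lemma 4.** *There are $M>3$, $\rho_0\in(0,1/4)$, and $H$ with the following property. For each test and each rational $L$-periodic $p^*$ within $\rho_0$ of $p^0$, there is a class, the tester, with $D\le L$ and update values below $M$, that behaves as follows.*

*Suppose that $p$ has prices in $[-c,M+1]$ and is within $\rho_0$ of $p^0$ on $[1,(m+H)L]$. Then on $[1,mL]$ the tester buys the early pair when the test passes and the late pair when it fails. A long tester also buys slot $a_\infty$ of frame $0$, and nothing else is bought. A failure in frame $n$ lowers the tester's payment by at least $\beta^{n+1}(1-\delta)/2$, compared with buying the early pair.*

We prove Lemma 4 in Appendix E. Intuitively, a tester punishes any violation of (4), however small, by postponing two purchases.

*2) Pacers.* List the open positions as $L=t_1>t_2>\dots>t_J>L/2$. Choose a rational $L$-periodic scheme $\bar p$ within $\rho_0/2$ of $p^0$ that equals $M$ at closed positions, is strictly decreasing in time over the open positions, and satisfies
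$$1/\bar p_{b(y)}=1/\bar p_{a^-(y)}+1/\bar p_{a^+(y)}\quad\text{for every }y.\tag{5}$$
To do so, pick decreasing prices near $2$ on $A$. Then (5) gives decreasing prices near $1$ at the slots $b(y)$, and the rest of $B$ can be filled in.

Define the *levels* $v_j=\bar p_{t_j}$ and $v_{J+1}=M$, and let $\Lambda=\{v_1<\dots<v_{J+1}\}$. For a scheme with prices in $\Lambda$, let $N_j(p)=\sum_{t:\,p_t=v_j}\delta^t$.

**Lemma 5.** *There are $J$ classes, the pacers, with $D\le L$ and update values below $M$, such that:*

1. *The unique best response of pacer $j$ to $\bar p$ is to buy every slot priced at most $v_j$.*
2. *For every $T$, there are positive rational weights for the pacers, rationals $\nu_j$, and $\kappa>0$ such that*
$$\Psi(p)\triangleq(\text{pacers' total payment})-\sum_{j=1}^{J+1}\nu_jv_jN_j(p)$$
*satisfies $\Psi(p)\le\Psi(\bar p)-3\kappa$ whenever $p$ has prices in $\Lambda$ and differs from $\bar p$ somewhere in $[1,T]$.*

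We prove Lemma 5 in Appendix F. The pacers create the frames by rewarding a markdown that repeats every $L$ slots.

We now fix constants in the following order.

- Choose $H$ large enough for Lemma 4 and for Lemma 3 applied to the pacers at $\bar p$.
- Choose $\rho<\rho_0/2$ small enough for that application of Lemma 3, and below half the smallest gap between levels.
- Apply Lemma 5 with $T=(H+1)L$.
- Give the testers positive rational weights with total at most $\kappa\beta(1-\delta)/(2(M+c+1))$.

*3) Spot buyers.* A class with $f(a)=v\mathbf 1[a\ge1]$, where $v>0$, buys exactly the slots priced at most $v$. Finitely many such classes produce any nonincreasing, left-continuous step demand curve $g$ that jumps only at positive prices and eventually vanishes.

Let $K$ be a large integer and $\epsilon=K^{-2}$. Let $Y_t$ be the weight of the pacers and testers that buy position $t$ in a frame $n\ge1$, when the pacers respond as to $\bar p$ and all tests pass. For a position $t$ of level $v_j$, put
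$$g_j=K/p^*_t-\nu_j,\qquad Q_t=g_j+Y_t.$$
We set $p^*=\bar p$ except at the positions $b(y)$, where we define $p^*$ by
$$Q_{b(y)}=Q_{a^-(y)}+Q_{a^+(y)}.\tag{6}$$
By (5), $p^*=\bar p+O(1/K)$. The testers are those that Lemma 4 gives for this $p^*$. Equation (6) makes the source indifferent to the value stored in $y$.

Define the *cap* $\hat p_t=p_t^*+\epsilon\delta^{-t}\hat z_t$, extended periodically. Here $\hat z_t$ is $\overline y$ at $a^\pm(y)$, $-\underline y$ at $b(y)$, $1$ at switches, and $0$ elsewhere. Write $\hat v_j$ for the cap of level $j$, and $\hat v_0=-\infty$.

The spot demand is $g=g_j$ on $(\hat v_{j-1},\hat v_j]$ and $g=0$ above $M$, with one modification. If $t=t_j$ is the switch of a binary variable, we add
$$\mu_t=\epsilon\delta^{-t}Q_t/p^*_t=O(1/K)$$
to $g$ on $(\hat v_{j-1},p^*_t]$. This makes $z=0$ and $z=1$ equally profitable there. For large $K$, the curve $g$ is nonnegative and nonincreasing, so the market is well defined.

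### D. Source's Pricing Design in Stage I

No class buys above $M$, so we may truncate prices at $M+1$. Call a scheme *regular* if it is within $\rho$ of $\bar p$ in every slot. The next two lemmas hold for all large $K$, uniformly over limits in $[-Z,Z]$.

**Lemma 6.** *Every irregular scheme earns strictly less than some regular scheme.*

**Lemma 7.** *There is a rational $R$, independent of the limits, such that every regular scheme earns at most $R$. The regular schemes earning $R$ are exactly the encodings of solutions.*

We prove these lemmas in Appendices G and H. Fix one such $K$. The limits then enter the market only through the caps, which are explicit rational functions of them. The market is therefore computable from the limits, although some of its fixed constants were found by compactness. This proves Theorem 2.

### E. Encoding a Computation

It remains to make a recurrence compute. The obstacle is that $L$ depends on the size of the recurrence, so its coefficients cannot depend on $\beta=\delta^L$. Only its limits can.

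**Proposition 2.** *For each rational $\delta$, there are constraints with a binary variable $o$, and a bound $Z$, such that the following holds for all large $L$. From $e$, one can compute limits in $[-Z,Z]$ for which*
$$\omega_r=o_{(rL+1)(L-1)},\qquad r\ge0,$$
*defines a bijection from the solutions onto $\mathcal X_e$.*

We prove Proposition 2 in Appendix I. Together with Theorem 2, it proves Theorem 1, with $\tau=L^2(L-1)$ and $\tau_0=L(L-1)+s(o)$.

## VI. Conclusions

In slotted markets with finitely many classes and eventually constant AoI costs, optimal time-dependent prices need not be equally spaced, cyclic, or even computable. This holds for every rational discount coefficient, while optimal subscription menus remain easy to compute.

Our markets are large and finely tuned, and the result does not obstruct approximation. We have not treated continuous time, strictly increasing or convex AoI costs, or long-run average profit. The smallest number of classes that makes the problem undecidable is also open.

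## Appendix

### A. Proof of Lemma 1

Write $f(a)=\sum_{d=1}^D\varphi_d\mathbf 1[a\ge d]$ with $\varphi_d\ge0$. Then
$$V(S)=\sum_d\varphi_d\sum_{t\ge d}\delta^t\mathbf 1[\Delta_t(S)<d]$$
is a weighted coverage function, so it is submodular. By (1) and submodularity, an update at $t$ adds at most $\delta^tW(D)$.

Direct summation gives
$$W(x)=\sum_d\frac{\varphi_d\delta^d}{1-\delta}\min\{X(x),X(d)\}.$$
Given $\psi$, the linear interpolation of $(0,0)$ and the points $(X(x),\psi(X(x)))$, $x\ge1$, is concave, nondecreasing, and constant from $X(D)$ on. It is therefore a nonnegative combination of the functions $\min\{\cdot,X(d)\}$. The coefficients are rational if the interpolated values are.

Policies form the compact space $\{0,1\}^{\mathbb N}$, and utility and profit are jointly continuous in the policy and the bounded scheme. A limit of best responses is thus a best response to the limit scheme. With favorable tie-breaking, this gives upper semicontinuity. By part 1, the source can restrict itself to a compact set of schemes. ∎

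### B. Proof of Proposition 1 and the Converse to Theorem 1

*Part 1.* As in [1], the price of a purchased update is at most its marginal value. Conversely, charge the marginal values on $S$ and a prohibitive price elsewhere. Then $S$ is a best response by submodularity. Hence the source maximizes
$$\sum_k\delta^{S_k}\Big(\sum_{0\le u<x_{k+1}}\delta^u[f(x_k+u)-f(u)]-c\Big),$$
where $x_{k+1}=\infty$ after a last update. The bracket depends on each gap only through its minimum with $D$. A gap above $D$ is dominated by $D$ or by $\infty$, according to the sign of the continuation profit. This is a deterministic discounted decision process with $O(D)$ states and actions. Linear programming finds a stationary optimal policy [17], and its prices are eventually periodic.

*Part 2.* Take the age, truncated at $D$, as the state and the update decision as the action. The discounted state-action frequencies of randomized policies form a polytope given by $O(D)$ flow equations [17]. All AoI costs and operational costs are linear in these frequencies. Assign one frequency vector and one fee to each class. Profit, individual rationality, and the $I(I-1)$ incentive constraints are then linear.

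*Part 3.* We use a standard price-scaling argument (see [18]). Take a bounded optimal scheme, multiply its margins $p_t-c$ by $1-\alpha$ for $t\le T$, and make later prices prohibitive. For one class, let $S$ be the old response and $S'$ any new best response. Let $P(\cdot)$ denote the discounted sum of the old margins. Compare $S$ with $S'$ under the old scheme, and $S'$ with $S\cap[1,T]$ under the new one. Adding the two inequalities gives
$$\alpha P(S')\ge\alpha P(S)-C\delta^T$$
for a computable $C$. The loss in profit is thus $O(\alpha+\delta^T/\alpha)$, with a computable constant. The best scheme that sells only in $[1,T]$ is found by solving one linear program for each profile of policies. Since $S'$ was any best response, OPT is independent of tie-breaking.

*Converse to Theorem 1.* Truncate prices at a prohibitive bound above $P_1$. Consider the tuples $(p,S^1,\dots,S^I)$ in which each $S^i$ is at least as good as every finite policy and the profit is at least OPT. By part 3, OPT is a computable real. These conditions are therefore a computable list of weak inequalities between computable continuous functions on a product of compact intervals and finite sets. By compactness, one can list the words that no such tuple displays. Also by compactness, a sequence is displayed exactly when none of its prefixes is listed. ∎

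### C. Proof of Lemma 2

Treat as free unknowns the positions of the $A$-slots, the slots $b(y)$, and the earlier dummy of each test with two stars. Each test then has one free $B$-slot $b$. Let $a$ be the $A$-slot paired with it (both early or both late), and let $\tilde a\ne a$ be the other $A$-slot. The remaining dummy must lie at $b-a+\tilde a$.

By our assumption on the pairs $(y,y'')$, distinct tests have distinct pairs $(a,b)$. All positions are therefore distinct linear forms in the unknowns.

Suppose that $b''-a''=b-a$ identically, with $a''\in A$ and $b''\in B\setminus\{L\}$. If $b''$ is free, then $(a'',b'')=(a,b)$. Otherwise $b''=b_h-a_h+\tilde a_h$ for some test $h$. Comparing coefficients gives $b_h=b$, $a_h=a$, and $a''=\tilde a_h$, so $h$ is the same test.

Every unwanted coincidence thus defines a proper hyperplane. Choose rational unknowns off these hyperplanes and in the required order, within $(15.4,15.6)$ for $A$ and $(22.4,22.6)$ for $B$. Multiply by any common denominator $\ell$. Position $L$ causes no coincidence, since $L-a''>8\ell>b-a$. ∎

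### D. Proof of Lemma 3

Let $\delta^sh(s)$ be the best continuation utility under $\bar p$ after an update at $s$. The function $h$ is periodic and positive. Choosing the next update at $t$ loses
$$h(s)-\delta^{t-s}[W(t-s)-\bar p_t+h(t)]\ge0,$$
and stopping loses $h(s)$. As $t\to\infty$, the first expression tends to $h(s)>0$. By periodicity, all positive losses therefore exceed some $2\chi>0$.

Let $C$ bound the absolute prices of both schemes, and let $s\le mL$. Replacing $\bar p$ by $p$ changes the utility of any continuation, divided by $\delta^s$, by at most $(\rho+2C\delta^{HL})/(1-\delta)$. Choose $\rho$ and $H$ to make this less than $\chi$. A best response to $p$ then makes a zero-loss choice at time $0$ and after each of its updates up to $mL$. Continuing optimally for $\bar p$ gives the required policy. ∎

### E. Proof of Lemma 4

*Construction.* By Lemma 2, gaps from $A$ to the following $B$ lie in $(6\ell,9\ell)$, and gaps from $B$ to the following $A$ lie in $(15\ell,18\ell)$. Gaps between $B$-slots are below $2\ell$ or above $22\ell$. With $d=b-a$, put
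$$(I_1,I_2)=\begin{cases}(\{d\},\,[15\ell,18\ell])&\text{for a short test},\\([6\ell,9\ell],\,\{L-d\})&\text{for a long test}.\end{cases}$$

Let $\alpha=1/(1+\delta^{-12\ell})$ and $\sigma=3/(1-\delta)$. The lines $l_1(X)=1+\alpha(1+X)$ and $l_2(X)=2-\alpha$ cross at $X(12\ell)$. Define a continuous function $u$ as follows:

- $u(0)=1/2$;
- $u=l_i$ on $X(I_i)$, for $i=1,2$;
- $u$ is linear between these pieces;
- $u$ has slope $-\sigma$ beyond $X(\max I_2)$.

Then $u$ is concave, and $u<l_i$ outside $X(I_i)$. By Lemma 1, $W(x)=\sigma X(x)+u(X(x))$ is an update value, and so is $W+\gamma$ for $|\gamma|\le1/2$. Take a rational $M>3$ above $1+\max W$ for all tests, so that closed slots are never bought under $p^0$.

*Best responses to $p^0$.* Put $h=\sigma+\alpha$ on $A$-slots, and $h=\sigma$ on $B$-slots and at time $0$. Define the *slack* of a move from $s$ to an open slot $t=s+x$ as
$$h(s)-\delta^x[W(x)-p^0_t+h(t)],$$
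and the slack of stopping as $h(s)$. By telescoping (1), a policy's utility is $h(0)$ minus the sum of its slacks, each weighted by $\delta^s$. With $X=X(x)$, the slack of a move is $\delta^x$ times
$$
\begin{array}{ll}
l_1(X)-u(X)\quad(A\to B),&\qquad l_2(X)-u(X)\quad(B\to A),\\
2+\alpha X-u(X)\quad(A\to A),&\qquad 1-u(X)\quad(B\to B).
\end{array}
$$

The $A\to A$ slack is positive because $u<2$. For $B\to B$ with $x<2\ell$, convexity gives $X(x)<X(\min I_1)/3$, so $u<\frac12+\frac13\cdot\frac32=1$. Any move from $B$ with $x>\max I_2$ has slack at least $\sigma(1-\delta)-1=2$. Hence all slacks are nonnegative. They vanish exactly for $A\to B$ with $x\in I_1$ and for $B\to A$ with $x\in I_2$.

For a short test, Lemma 2 now shows that the best responses are exactly the policies that buy the early or the late pair for each frame.

For a long test, every $A$-slot has zero-slack continuations, and they are exactly those that buy one of the two pairs for that frame and each later one. Only the first move remains. Since $L-d>16\ell$, a move from $0$ to an $A$-slot $x$ of frame $0$ has slack $\delta^x(l_2-u(X(x)))\in(0,2)$, which is strictly decreasing in $x$. Every other first choice has slack at least $2$. So the first purchase is $a_\infty$.

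*Perturbation.* For a sequence $q$, let $F(q)$ be the sum of $\delta^tq_t$ over the early pair for frame $0$, minus the same sum over the late pair. Then $F(\mathbf 1)>0$. The tester has update value $W+\gamma$, where
$$\gamma=F(p^*-p^0)/F(\mathbf 1)=O(\rho_0).$$
Its best responses to $p$ are those of $W$ to $p-\gamma$. For small $\rho_0$ and large $H$, Lemma 3 shows that they have the form above on $[1,(m+1)L]$.

For $n<m$, exchange the late pair for frame $n$ with the early one. This leaves the utility of $W$ under $p^0$ unchanged. By (3) and the choice of $\gamma$, it changes the tester's utility under $p$ by $-\epsilon\beta^n$ times the left side of (4).

Finally, take $\rho_0\le(1-\delta)/4$. Each early purchase at $t$ then pays at least $\delta^t(1-\delta-2\rho_0)\ge\delta^t(1-\delta)/2$ more than its late counterpart. This gives the payment bound, and shows that ties go to the early pair. ∎

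### F. Proof of Lemma 5

Let $n_1=L$, and $n_j=t_{j-1}-t_j$ for $j\ge2$. Note that $n_j\le t_j$. For a small rational $\eta>0$, pacer $j$ has
$$f(a)=(v_j-\eta\theta_j)\mathbf 1[a\ge1]+\eta\mathbf 1[a\ge t_j],\qquad\theta_j=\sum_{i=0}^{n_j-1}\delta^i-\tfrac12\delta^{n_j-1}(1-\delta).$$

Say that an update at $t$, including the one at time $0$, *covers* the slots $t,\dots,t+t_j-1$. The marginal value of an update at $t$, divided by $\delta^t$, is
$$v_j+\eta\Big(\sum_u\delta^{u-t}-\theta_j\Big),$$
where $u$ ranges over the slots that only this update covers. For small $\eta$, the pacer therefore buys every slot of a level below $v_j$ and none of a level above. If at most $n_j$ slots appear in the sum, it exceeds $\theta_j$ when those slots are $t,\dots,t+n_j-1$, and is below $\theta_j$ otherwise.

For schemes with prices in $\Lambda$, let $N_j^+\le N_j$ be the discounted number of level-$j$ slots that pacer $j$ buys. Put $G_j=2N_j^+-N_j\le N_j^+$. The pacer pays $v_jN_j^++\sum_{i<j}v_iN_i$, and each $N_i$ is continuous. Hence $G_j$ is upper semicontinuous by Lemma 1. Call level $j$ *correct* if it occupies exactly the slots $nL+t_j$, $n\ge0$.

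Pacer $1$ buys at level $1$ only at distance at least $L$ from its other updates and from time $0$. Under $\bar p$, it buys all multiples of $L$. Hence $G_1(p)\le G_1(\bar p)$, with equality exactly when level $1$ is correct.

Now let $j\ge2$, and suppose that all lower levels are correct. Their slots leave uncovered exactly the intervals $nL+[t_j,t_{j-1})$, each of $n_j$ slots. One update meets at most one such interval. So pacer $j$ can buy at level $j$ only in the slots $nL+t_j$, and under $\bar p$ it strictly prefers to buy all of them. Hence $G_j(p)\le G_j(\bar p)$, with equality exactly when level $j$ is correct. This also proves part 1.

Let $\Omega_0$ be the compact set of schemes with prices in $\Lambda$ that differ from $\bar p$ in $[1,T]$. Let $\Omega_j$ be its compact subset on which levels $1,\dots,j$ are correct, so that $\Omega_J=\emptyset$. We choose positive integers $\lambda_J,\dots,\lambda_1$ so that
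$$\Psi_j\triangleq\sum_{i>j}\lambda_i[G_i-G_i(\bar p)]<0\quad\text{on }\Omega_j.$$
This is vacuous for $j=J$. Suppose that it holds for $j$. The set $\Omega_{j-1}\cap\{\Psi_j\ge0\}$ is compact and disjoint from $\Omega_j$, so $G_j-G_j(\bar p)$ is bounded above by a negative number on it. Since $\Psi_j$ is bounded, a large $\lambda_j$ gives the claim for $j-1$. By upper semicontinuity, $\Psi_0\le-3\kappa$ on $\Omega_0$ for some $\kappa>0$.

Give pacer $j$ the weight $2\lambda_j/v_j$, and put
$$\nu_j=\frac{\lambda_j}{v_j}+\sum_{i=j+1}^J\frac{2\lambda_i}{v_i},\qquad\nu_{J+1}=0.$$
Then $\Psi=\sum_j\lambda_jG_j$, which proves part 2. ∎

### G. Proof of Lemma 6

Let $\Phi(p)$ be the total payment of the spot buyers and pacers.

**Claim.** *For large $K$, if $|p_t-\bar p_t|>\rho$ for some $t\le(H+1)L$, then $\Phi(p)\le\Phi(\hat p)-2\kappa$.*

Suppose not, and take counterexamples $p^K$ with $K\to\infty$, allowing the limits of the recurrence to vary with $K$. By compactness, we may assume that $p^K\to p$ in every slot.

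By the definition of $g$, the quantity $p_t^Kg(p_t^K)-K$ is uniformly bounded above. It tends to $-\infty$ if $p_t\notin\Lambda$, and its upper limit is at most $-\nu_jv_j$ if $p_t=v_j$. At the cap $\hat v_j$, it converges to $-\nu_jv_j$. Since $\hat p\to\bar p$ uniformly, Lemma 3 gives
$$\Phi(\hat p)-K\delta/(1-\delta)\to\Psi(\bar p).$$

The pacers' payments are bounded, so every $p_t$ must lie in $\Lambda$. Also, $p$ differs from $\bar p$ in $[1,(H+1)L]$. Fatou's lemma and Lemmas 1 and 5 now give
$$\limsup\,[\Phi(p^K)-K\delta/(1-\delta)]\le\Psi(p)\le\Psi(\bar p)-3\kappa.$$
This contradiction proves the claim.

Now let $p$ be irregular, with its first violation in frame $n$, and put $m=\max\{n-H,0\}$. Let $p'$ agree with $p$ on $[1,mL]$ and with $\hat p$ afterwards. Then $p'$ is regular.

By Lemma 3, every pacer makes the same purchases up to $mL$ under both schemes, and has an update at time $mL$. By (1), it then faces a new copy of its original problem. The same is true of the spot buyers. The claim, applied to the shifted scheme, gives
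$$\Phi(p')-\Phi(p)\ge2\kappa\beta^m.$$
By Lemma 4, the testers' purchases agree up to $(m-1)L$. By the choice of their weights, their total payments differ by at most $\kappa\beta^m$. So $p'$ earns strictly more. ∎

### H. Proof of Lemma 7

Under a regular scheme, the pacers respond as to $\bar p$ and the testers follow Lemma 4. In frame $0$, long testers buy $a_\infty$ instead of their early $A$-slot. Let $Q_{0,t}$ be $Q_t$ corrected for this, and let $Q_{n,t}=Q_t$ for $n\ge1$. The correction is $O(1)$, and it affects only $a_0$, $a_\infty$, and the start variable's switch, which we call $s$.

First count the revenue as if all testers bought their early pairs. Write the revenue from slot $nL+t$ as
$$\beta^n(\delta^tp^*_tQ_{n,t}+\xi_{n,t}).$$
If the price is at most the cap, then $\xi_{n,t}=\epsilon Q_{n,t}z_{n,t}$. The one exception is a binary switch with $z_{n,t}\le0$, where
$$\xi_{n,t}=\epsilon Q_t+\epsilon(Q_t+\mu_t)z_{n,t}.$$
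If the price exceeds the cap, the spot demand falls to that of the next level or to zero, while the price stays below $v_j+\rho$. Then $\xi_{n,t}\le-1$ for large $K$. In all cases, $\xi_{n,t}\le O(1/K)$.

Call frame $n$ *faulty* if one of its prices exceeds the cap or one of its tests fails. Suppose that frames $n$ and $n+1$ are not faulty. We group the terms as follows.

1. At a binary switch, $\xi_{n,t}\le\epsilon Q_t$, with equality exactly when $z_{n,t}\in\{0,1\}$.
2. Dummies have $z\le0$, so the tests of a variable $y$ give $z_{n,a^\pm(y)}+z_{n,b(y)}\le0$. By (6), its three slots contribute
$$\epsilon\sum_\pm Q_{a^\pm(y)}\big(z_{n,a^\pm(y)}+z_{n,b(y)}\big)\le0,$$
with equality exactly when $z_{n,a^-(y)}=z_{n,a^+(y)}=-z_{n,b(y)}$.
3. If $n=0$, then $\xi_{0,s}\le\epsilon Q_{0,s}$, with equality exactly when $z_{0,s}=1$.
4. Let $b$ be the early dummy of the start variable's long test. That test gives $\beta z_{n+1,s}\le-z_{n,b}$. Levels in $B$ are below those in $A$, so $Q_b>Q_s$ for large $K$. Hence
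$$\xi_{n,b}+\beta\xi_{n+1,s}\le\epsilon(Q_b-Q_s)z_{n,b}\le0,$$
with equality exactly when $z_{n,b}=z_{n+1,s}=0$.
5. At every other dummy or closed position, $\xi_{n,t}\le0$, with equality exactly when $z_{n,t}=0$.

These groups partition the slots. Summing their bounds gives
$$R=\sum_{n\ge0}\beta^n\sum_{t=1}^L\delta^tp^*_tQ_{n,t}+\epsilon Q_{0,s}+\frac{\epsilon}{1-\beta}\sum_{t\text{ binary switch}}Q_t,$$
which is rational and independent of the limits.

A faulty frame $n$ loses at least $\chi\beta^n$, where $\chi>0$ is independent of $K$. The loss comes from a term $\xi_{n,t}\le-1$ or from a tester's late purchases. The fault can invalidate only the bounds for frames $n-1$ and $n$. Apart from that loss, their terms exceed those bounds by at most $O(1/K)\beta^n$. So for large $K$, a scheme with a fault earns less than $R$.

A scheme without faults earns $R$ exactly when all five bounds are tight. Then $z$ has the form of an encoding, the caps impose the limits, and the tests impose the constraints. Conversely, the encoding of a solution has $|z_{n,t}|\le Z$, so it is regular for large $K$. It has no faults and makes every bound tight. ∎

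### I. Proof of Proposition 2

*Step 1: Rules.* Consider finitely many registers with values in $[0,1]$, forming a vector $x_n$ in frame $n$. A *rule* is a finite list of linear inequalities in $(x_n,\beta x_{n+1})$. Its coefficients are rational and independent of $L$ and $e$. Its constant terms lie in $[-1,1]$ and may depend on both. A *run* satisfies some initial inequalities of the same kind, and selects and obeys one of finitely many rules in every frame.

Runs can be written as the solutions of a recurrence. Equations compute any integer linear form, and the upper limit of the resulting variable imposes an inequality. Two carries, one on negated copies, define variables $x'_n=\beta x_{n+1}$. Each rule gets a binary indicator, and the indicators sum to $1$. An inequality $F\le\theta$ of the rule with indicator $b$ becomes $F+Cb\le\theta+C$, where $C$ is large and depends only on the coefficients. Initial inequalities use the start variable in place of $b$.

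The run determines all these variables, and only bounded limits depend on $L$ and $e$. One register holds the state of a finite control, since a rule can equate both $x_n$ and $\beta x_{n+1}$ to constants. The rules will combine the control's transitions with the cases described below.

*Step 2: Timers.* A timer is a register that either satisfies $\beta x_{n+1}=x_n$ or *rings*, meaning that $x_n=1$ and $\beta x_{n+1}=\beta^T$. These cases are exclusive. Started at $1$, it rings exactly in the frames divisible by $T$. We use a *write timer* with $T=L-1$ and a *read timer* with $T=L$.

A third timer starts at $\beta^{EL(L-1)}$, where $E=2^e3^L$, and resets to $0$. It rings only in frame $EL(L-1)$.

*Step 3: A delay line.* Let the alphabet be $\{0,\dots,q-1\}$, and take $L$ so large that $\zeta=\delta^{L(L-1)}<1/q$. Two registers obey
$$\beta x_{n+1}=x_n-w/q,\qquad\beta\tilde x_{n+1}=\delta(\tilde x_n-\tilde w/q),\qquad x_0=\tilde x_0.$$
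Here $w$ is a symbol that the control writes when the write timer rings, and $\tilde w$ is a symbol that it guesses when the read timer rings. Each is $0$ in the other frames.

Between consecutive rings, each register is multiplied by $1/\zeta$, because $\beta^{L-1}=(\beta/\delta)^L=\zeta$. The first register therefore stays in $[0,1]$ forever if and only if
$$x_0=\sum_{i\ge0}\zeta^iw_i/q,$$
where $w_0,w_1,\dots$ are the written symbols. The same holds for the second register and the guessed symbols. Since $\zeta<1/q$, such expansions lie in $[0,1)$ and are unique.

Thus any symbols may be written, but in a run every guess must be correct. The symbol written in frame $i(L-1)$ is read in frame $iL$.

*Step 4: A growing tape.* In frame $0$, the control writes $0$ and ignores what it reads. Divide the later frames into rounds $r=0,1,\dots$ of $L(L-1)$ frames. Each round starts with one write, followed by $L-1$ alternating read-write pairs. In the last pair the two coincide, and the read is handled first.

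In each pair, the control reads a cell and writes it back, possibly modified. At the unpaired write, in frame $(rL+1)(L-1)$, it inserts a new cell $r$ carrying a freely chosen bit $\omega_r$. The variable $o$ is the sum of the indicators of the rules that insert the bit $1$.

The delay line is thus a circular tape, scanned in one direction, which gains a cell every $L-1$ steps. Cell $0$ carries a special marker, and a *pass* begins whenever it is read. A pass reads exactly the cells $0,\dots,j$ that exist when it begins. Their order is a computable function of $j$ and $L$.

*Step 5: The program.* Each cell has finitely many marks, and a counter is the number of cells carrying a given mark. In one pass, the control can remove one such mark or find that there is none. It can add one by repeating passes until it meets a cell without the mark. It can also select all the cells of a pass, and later unselect them one per pass in tape order, reading their bits.

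The control can therefore run a counter machine with this input operation, and counter machines can carry out any algorithm [14]. The $E$ cells inserted before the third timer rings receive the mark of the first counter. The machine starts at the next pass and decodes $e$ and $L$ from $E$. It then repeats the following loop:

1. Select all cells, say $0,\dots,j$, and read their bits.
2. Using $j$ and $L$, reorder the bits into $\omega_0\cdots\omega_j$.
3. Run the $e$-th Turing machine for $j$ steps, and halt if it lists a prefix of this word.

No rule applies after halting. If the loop never halts, then $j\to\infty$. Hence a run with bits $\omega$ exists exactly when $\omega\in\mathcal X_e$. It is unique, because the bits determine the symbols, and the symbols determine the two delay registers.

The program, the alphabet, and all coefficients are independent of $L$ and $e$. The constant terms are computable from them. ∎
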